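# Structural Data De-anonymization in the Sparse Configuration Model: Thresholds, Critical Window, and Converse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ji, Li, Srivatsa, and Beyah gave sufficient conditions for perfect and $(1-\epsilon)$-perfect De-Anonymization (DA) of a random graph with degrees $d_1,\dots,d_n$, observed through two edge samples of rates $p_a,p_u$. We sharpen these conditions for the uniformly random simple graph with exactly these degrees. Let $q=p_ap_u$ and $\Lambda(q)=\sum_i(1-q)^{d_i}$. Let $\kappa$ be the share of the total degree held by the $\Delta$ largest degrees, where $\Delta$ is the maximum degree.

First, if $\kappa\to0$ and $\Lambda((1-\gamma)q)\to0$ for some fixed $\gamma\in(0,1)$, then minimizing edge disagreements recovers every user with probability tending to one. Second, if $\kappa$ is polynomially small and an explicit condition excludes users with identical neighborhoods, we determine up to $o(1)$, for all $p_a,p_u$, the probability that the true mapping is the unique minimizer. This covers power laws of every exponent $\tau>2$ with minimum degree above $\max\{2,(\tau-1)/(\tau-2)\}$. Third, we prove a lower bound on the errors of every attack, for every degree sequence. Together, the bounds give a sharp threshold for $(1-\epsilon)$-perfect DA when $\kappa$ is polynomially small and the minimum degree grows fast enough. All results are information-theoretic.

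**Keywords:** de-anonymization; graph matching; configuration model; sharp threshold

## 1. INTRODUCTION

An anonymized social graph can often be re-identified by aligning it with a second graph on the same users. Ji et al. [1] asked when this is possible if the underlying graph has a general degree sequence. They scored each candidate mapping by its DA Error (DE), which counts edge disagreements. Their main results (Theorems 2, 4, and 6 of [1]) give conditions under which the true mapping beats every other mapping, or every mapping with more than $\epsilon n$ mistakes.

Three questions remain. The conditions of [1] depend only on the extreme edge probabilities and require a logarithmic minimum degree, so which feature of the degree sequence really matters? They are only sufficient, so where is the threshold? Finally, the proof in [1] treats vertex pairs as independent, as do the later exact-recovery results [3–7]. What happens when the degrees are actually prescribed?

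We address these questions with the parameters $q,\Lambda,\kappa$ of the abstract and the minimum degree $\delta$.

- For every degree sequence with $\kappa$ below a constant, we bound the probability that a mapping with $k$ mistakes does as well as the truth (Theorem 1). The bound is non-asymptotic and allows degrees far above the square root of the number of edges.

- Suppose that $\kappa$ is polynomially small and that a moment condition excludes twins (Condition (R) below). When $\Lambda(q)\le n^{o(1)}$, we identify all minimizers of the DE. For all $p_a,p_u$, we show that the truth is the unique minimizer with probability tending to one **if and only if** $\sum_{i<j}(1-q)^{d_i+d_j}\to0$, and we find this probability inside the critical window (Theorem 2).

- For every degree sequence, we bound the errors of every attack from below (Theorem 3).

- Let $q_r$ solve $\Lambda(q_r)=r$, and suppose that $q_r\delta\to\infty$. Then $q_r$ is the sharp threshold for the truth to beat all mappings with more than $r$ mistakes. This needs $\kappa\to0$ for bounded $r$, and polynomially small $\kappa$ otherwise. No attack has a lower threshold if the sequence is regular or $q_r\delta/\ln(2\delta)\to\infty$ (Theorem 4).

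Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the theorems, which Section 5 evaluates on regular and power-law sequences. Sections 6 and 7 discuss implications and limits. The proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Graphs with Independent Edges

Pedarsani and Grossglauser [2] introduced the edge-sampling model on Erdős–Rényi (ER) graphs $G(n,p)$. Cullina and Kiyavash [3, 4] and Wu, Xu, and Yu [5] found its exact-recovery threshold, which is $npq\sim\ln n$ when $p\to0$.

The closest result for heterogeneous graphs is due to Rácz and Sridhar [6]. They obtain exact recovery when all edge probabilities are at most $n^{-1/2-\Omega(1)}$ and all expected degrees in the intersection graph are at least $(1+\Omega(1))\ln n$. They ask about larger edge probabilities and about converses adapted to the heterogeneity. Ameen and Hajek [7] treat several graphs. Du [8] and Vassaux [9] study how many users can be recovered, up to $o(n)$ errors. The framework of [9] is model-free, but it does not address exact recovery.

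### 2.2 Graphs with Prescribed Degrees

For $q=1$, perfect DA means that the graph has no nontrivial automorphism. This was studied by McKay and Wormald [10], Kim, Sudakov, and Vu [11], and Brick, Gao, and Southwell [12]. Our subject is the effect of sampling, and we know of no earlier sharp exact-recovery threshold for sampled graphs with prescribed degrees. The condition $\kappa\to0$ comes from the subgraph estimates of Gao and Ohapkin [13].

### 2.3 Remarks

Several tools are borrowed. Lemma 1(i) is a standard switching estimate, close to those of [13]. The role of isolated vertices in the intersection graph goes back to [3]. Separate union bounds over moved sets and over permutations are used in [5], and edge orbits are counted in [10, 12]. The redistribution of neighbors in Appendix D resembles the Curveball trade of [14].

The main new steps are Lemma 3, which reveals a random part of a permutation so that all cycle lengths have the same cost, and the degree-preserving exchange in Lemma 4.

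## 3. SYSTEM MODEL

### 3.1 Data Model

Let $V=\{1,\dots,n\}$. Let $D=(d_1,\dots,d_n)$ be graphical, with $\Delta=d_1\ge\dots\ge d_n=\delta\ge1$ and $M=2m=\sum_i d_i$. The underlying graph $G$ is uniform among the simple graphs with degree sequence $D$. Equivalently, it is the configuration model conditioned to be simple. We identify graphs with their edge sets.

Each edge of $G$ enters the anonymized graph $G^a$ with probability $p_a$ and the auxiliary graph $G^u$ with probability $p_u$, all independently. Put $q=p_ap_u>0$ and $H=G^a\cap G^u$, and let $I$ be the set of isolated vertices of $H$.

All parameters may depend on $n$. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to one.

### 3.2 DA Attack

An attack knows $D,p_a,p_u$ and sees $G^u$ and $\pi(G^a)$, where $\pi$ is an independent uniform permutation. It guesses the identity of each anonymized user. Each wrong guess is an *error*.

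To study the DE, we undo $\pi$. A DA scheme is then a permutation $\sigma$ of $V$, the true scheme $\sigma_0$ is the identity, and the DE of [1] is
$$\Psi_\sigma=2\,|\sigma(G^a)\,\triangle\,G^u|.$$

Call $\sigma\ne\sigma_0$ a *rival* if $\Psi_\sigma\le\Psi_{\sigma_0}$. The conclusion of the perfect DA theorems of [1] is that a.a.s. there is no rival. The conclusion of their $(1-\epsilon)$-perfect theorem is that a.a.s. no rival moves more than $\epsilon n$ users.

## 4. DA QUANTIFICATION

### 4.1 Preliminaries

Define
$$\Lambda(x)=\sum_i(1-x)^{d_i},\qquad J=\sum_{i\le\Delta}d_i,\qquad \kappa=\frac JM,\qquad \rho=\sum_i\Big(\frac{d_i}M\Big)^2 .$$
Then $1/M\le1/n\le\rho\le\kappa\le\Delta^2/M$. For a pair $e=ij$, put $w_e=\min\{1,4d_id_j/M\}$.

Whenever a set $S\subseteq V$ is under discussion, we write $k=|S|$ and $T=\sum_{i\in S}d_i$. Let $m(S)$ count the edges of $G$ inside $S$. Then $N=T-m(S)\ge T/2$ edges of $G$ touch $S$. Let $X_S$ count those that lie in $H$. Given $G$, we have $X_S\sim\mathrm{Bin}(N,q)$.

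Let $\sigma$ have support (set of moved users) $S$. A *false overlap* is an ordered pair $(e,\sigma e)$ with $\sigma e\ne e$, $e\in G^a$, and $\sigma e\in G^u$. Let $Y_\sigma$ count the false overlaps. Let $t_\sigma\le k/2$ count the edges of $H$ whose endpoints $\sigma$ exchanges. Since $|\sigma(G^a)\cap G^u|=|H|-X_S+t_\sigma+Y_\sigma$,
$$\Psi_\sigma-\Psi_{\sigma_0}=4(X_S-Y_\sigma-t_\sigma).\tag{1}$$

Call $S$ *bad* if it is the support of a rival. We will often use, for $x\ge0$,
$$\sum_{|S|=k}x^T\le\frac1{k!}\Big(\sum_ix^{d_i}\Big)^k\le\Big(\frac3k\sum_ix^{d_i}\Big)^k.\tag{2}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that $\kappa\le1/48$.*

*(i) For a set $F$ of at most $3m/4$ pairs, $\Pr(F\subseteq G)\le\prod_{e\in F}w_e$. For every set $F$ of pairs, $\Pr(F\subseteq G)\le\prod_{e\in F}(M^{6\kappa}w_e)$.*

*(ii) For every $i$, $\sum_jw_{ij}^2\le20\kappa d_i$.*

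*(iii) If $T\le M/2$ and $x\ge1$, then $\mathbb E\,x^{m(S)}\le\exp(2(x-1)T^2/M)$.*

*(iv) For a fixed $\sigma$ with support $S$ and any $y>0$, $\Pr(Y_\sigma\ge y)\le(180\kappa qT/y)^{y/3}$.*

**Lemma 2.** *Let $f_1,f_2,\dots$ be finitely many $[0,1]$-valued functions of independent variables, with each variable used by at most two functions. Then $\operatorname{Var}\sum_if_i\le2\,\mathbb E\sum_if_i$.*

In particular, given $G$, the count $|I|$ has mean $\Lambda(q)$ and variance at most $2\Lambda(q)$. By (1), every nontrivial permutation of $I$ is a rival.

### 4.2 Perfect DA Quantification

We begin with a bound that holds for every $n$. Its proof is in Appendix B.

**Theorem 1.** *For each $\gamma\in(0,1)$ there are $\kappa_0,c,C>0$ with the following property. For every $D$ with $\kappa\le\kappa_0$, all $p_a,p_u$, and every $k\ge2$,*
$$\Pr(\text{some rival moves exactly }k\text{ users})\le\left(C\,k^{C/\ln(1/\kappa)}\;\frac{\Lambda((1-\gamma)q)}{k}\right)^{ck}.$$
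*In particular, if $\kappa\le\kappa_0$ and $\Lambda((1-\gamma)q)\to0$, then a.a.s. there is no rival.*

To compare this with [1], let $l$ and $h$ be the smallest and largest values of $d_id_j/(M-1)$ over $i\ne j$. Their theorems have two hypotheses.

The first implies $1-\wp<l/h$ when $p_a=p_u=\wp$, so heterogeneous degrees force almost noiseless samples. Theorem 1 needs no such hypothesis.

The second asks that a quantity $f$ be at least of order $\ln n/n$, with constant at least one in their proof. Under their first hypothesis, the definition of $f$ gives $f\le lq/2\le q\delta/(2(n-1))$. Their conditions therefore force $q\delta\ge(2-o(1))\ln n$, and hence $\Lambda(2q/3)\to0$. So Theorem 1 contains their conclusions whenever $\kappa$ is below an absolute constant.

To remove the slack $\gamma$, we use the following condition.

**Condition (R).** There is a fixed $\xi>0$ such that, for all large $n$,
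$$\kappa\le n^{-\xi}\qquad\text{and}\qquad\sum_i\big(n^{\xi}\sqrt\rho\,\big)^{d_i}\le1 .$$

The second inequality guards against *twins*, which are users with identical neighborhoods in $G$. If the first inequality holds and $\delta\ge4/\xi$, then (R) holds with $\xi/4$. The next theorem is proved in Appendix C.

**Theorem 2.** *Assume (R).*

*(i) If $\Lambda(q)\le n^{o(1)}$, then a.a.s. the minimizers of $\Psi$ are exactly the permutations that fix every user outside $I$.*

*(ii) Let $B$ be a sum of independent Bernoulli variables with means $(1-q)^{d_i}$, $i\in V$. For arbitrary $p_a,p_u$,*
$$\Pr(\text{there is no rival})=\Pr(B\le1)+o(1).$$
*This probability tends to one if and only if $\sum_{i<j}(1-q)^{d_i+d_j}\to0$.*

Thus, under (R), the only obstruction to perfect DA by the DE is a pair of users isolated in $H$. Section 5 shows that $\sqrt\rho$ in (R) cannot be replaced by a higher power of $\rho$.

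### 4.3 $(1-\epsilon)$-Perfect DA Quantification

Under (R), if $\Lambda(q)\to\infty$ and $\Lambda(q)\le n^{o(1)}$, Theorem 2(i) shows that the worst minimizer a.a.s. makes $(1+o(1))\Lambda(q)$ errors.

An attack that uses the degrees might do better, so we also need a bound for all attacks. If $q\le1/2$, let $\nu(d)$ be the number of distinct values in $D$ that are at most $d$. If $q>1/2$, let $\nu(d)=d$. Put
$$\Lambda^-(q)=\sum_i\frac{(1-q)^{d_i}}{\nu(d_i)^2}.$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every $D$, all $p_a,p_u$ with $q<1$, every integer $r\ge0$, and every attack,*
$$\Pr(\text{the attack makes at most }r\text{ errors})\le\frac{C(r+1)}{\Lambda^-(q)} .$$

The proof is in Appendix D. For an integer $1\le r<n$, let $q_r\in(0,1)$ solve $\Lambda(q_r)=r$. Perfect DA corresponds to $r=1$, since no permutation moves exactly one user. The $(1-\epsilon)$-perfect problem corresponds to $r=\lfloor\epsilon n\rfloor$.

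**Theorem 4.** *Suppose that $q_r\delta\to\infty$. Suppose also that either $\kappa\le n^{-\xi}$ for a fixed $\xi>0$, or $\kappa\to0$ and $r$ is bounded. Fix $\gamma\in(0,1)$.*

*(i) If $q\ge(1+\gamma)q_r$, then a.a.s. no rival moves more than $r$ users.*

*(ii) If $q\le(1-\gamma)q_r$, then a.a.s. some rival moves more than $r$ users. If, in addition, $D$ is regular or $q_r\delta/\ln(2\delta)\to\infty$, then every attack a.a.s. makes more than $r$ errors.*

The proof is in Appendix E. In [1], tolerating $\epsilon n$ errors still requires $q\delta$ of order $\ln n$. For fixed $\epsilon$ and $\kappa\le n^{-\xi}$, Theorem 1 shows that it suffices for $q\delta$ to exceed a constant depending on $\epsilon$ and $\xi$.

## 5. EVALUATION ON REGULAR AND POWER-LAW SEQUENCES

Both corollaries are proved in Appendix E.

**Corollary 1.** *Let $D$ be $d$-regular.*

*(i) If $3\le d\le n^{1-\xi}$ for a fixed $\xi>0$, the probability that there is no rival is $(1+\lambda)\exp(-\lambda)+o(1)$, where $\lambda=n(1-q)^d$.*

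*(ii) If $d\to\infty$ and $d=o(n)$, then $q_1=1-n^{-1/d}$ is the sharp threshold for perfect DA, both for the DE and over all attacks.*

Next fix $\tau>2$ and an integer $\delta\ge1$. Let $d_i=\lfloor\delta(n/i)^{1/(\tau-1)}\rfloor$, adding one to $d_1$ if the sum is odd. The limiting fraction of users of degree $\delta$ is $f_\delta=1-(\delta/(\delta+1))^{\tau-1}$.

**Corollary 2.** *Consider this power-law sequence.*

*(i) Suppose that $\delta>\max\{2,(\tau-1)/(\tau-2)\}$. If $n(1-q)^\delta\to x<\infty$, the probability that there is no rival tends to $(1+f_\delta x)\exp(-f_\delta x)$. If $n(1-q)^\delta\to\infty$, every attack a.a.s. makes an error.*

*(ii) If $\delta<(\tau-1)/(\tau-2)$, every attack a.a.s. makes an error, for all $p_a,p_u$.*

Part (ii) shows that the exponent in (R) is optimal. Take $q=1$, $\delta=3$, and $(\tau-2)/(\tau-1)$ slightly below $1/3$. Then $\rho$ has order $n^{-2(\tau-2)/(\tau-1)}$. For any given $s>1/2$, such a sequence can be chosen to satisfy (R) with $\rho^s$ in place of $\sqrt\rho$. Yet $B=0$ and perfect DA fails.

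## 6. IMPLICATIONS AND DISCUSSION

**Independent-edge models can overstate privacy.** At average degree $a\ln n$, the ER threshold is $q=1/a$, so perfect DA is impossible for $a<1$. With every degree equal to $(1+o(1))a\ln n$, the threshold is $1-\exp(-1/a)$. This is smaller, and it is below one for every $a>0$.

**Low degrees set the threshold.** The sum $\Lambda$ discounts users exponentially in their degree. Hubs enter mainly through $\kappa$ and $\rho$. Under (R), they do not change the limiting formula.

**Scope.** The positive results do not cover sequences with $\kappa$ above a small constant, although the statements of [1] include some of these. Theorem 2 describes the DE, and we do not claim that the DE is optimal inside the critical window. We give no efficient algorithm for minimizing it.

## 7. CONCLUSION AND FUTURE WORK

For prescribed degree sequences satisfying (R), the sufficient condition of [1] for perfect DA can be replaced by a necessary and sufficient one, with an explicit critical window. Under the hypotheses of Theorem 4, the equation $\Lambda(q)=r$ locates the threshold for an error budget $r$. Natural next steps are dense degree sequences and the regime where twins and isolated users both matter.

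## APPENDIX

## A. PROOFS OF LEMMAS 1 AND 2

**Lemma 1(i).** Take a graph with degrees $D$ that contains $F$ and a further edge $ij$. Choose an oriented edge $xy\notin F$ with $x$ outside the closed neighborhood of $i$ and $y$ outside that of $j$. Replace $ij,xy$ by $ix,jy$. The result is simple, has degrees $D$, and contains $F$.

A closed neighborhood has total degree at most $2J$, so there are at least $M-2|F|-4J$ choices. Each resulting graph arises in at most $d_id_j$ ways. Put $m'=m-2J\ge3m/4$. For $|F|<m'$ we obtain
$$\Pr(ij\in G\mid F\subseteq G)\le\frac{d_id_j}{2(m'-|F|)} .$$

For $g\le m'$ we have $\prod_{j<g}2(m'-j)\ge(2m'/3)^g\ge(M/4)^g$. Apply the conditional bound successively to the pairs of $F$ with $w_e<1$. This proves the first claim for all $|F|\le m'$.

If $m'<|F|\le m$, discard at most $2J\le6\kappa|F|$ pairs and use $w_e\ge1/M$. If $|F|>m$, the probability is zero.

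**(ii).** The indices $j\le\Delta$ contribute at most $\sum_{j\le\Delta}w_{ij}\le4\kappa d_i$. For $j>\Delta$ we have $d_j\le J/\Delta$, so $w_{ij}\le4\kappa$. These indices contribute at most $16\kappa d_i$.

**(iii).** Expand $x^{m(S)}$ as the sum of $(x-1)^{|F|}$ over the sets $F$ of edges of $G$ inside $S$. Such sets have size at most $T/2\le m/2$. Apply (i) and $\sum_{e\subseteq S}w_e\le2T^2/M$.

**(iv).** We may assume $y\le m$ and $180\kappa qT\le y$. A false overlap shares an edge with at most two others. So $Y_\sigma\ge y$ gives $g=\lceil y/3\rceil$ edge-disjoint false overlaps. Since $m\ge24$, we have $2g\le3m/4$.

By Cauchy–Schwarz and (ii), $\sum_{e\ne\sigma e}w_ew_{\sigma e}\le20\kappa T$. By (i), the probability is at most $(20\kappa qT)^g/g!\le(180\kappa qT/y)^{y/3}$. ∎

**Lemma 2.** Take the orthogonal (Hoeffding) decomposition of each $f_i$. Each nonempty set of variables carries a nonzero component of at most two functions. Hence $\operatorname{Var}\sum f_i\le2\sum\operatorname{Var}f_i\le2\sum\mathbb Ef_i$. ∎

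## B. PROOF OF THEOREM 1

By monotonicity of $\Lambda$, we may assume $\gamma\le1/3$. Put
$$b=1-(1-\gamma)q,\qquad L=\sum_ib^{d_i},\qquad a=\ln(1/\gamma)\ge1,\qquad \ell=\ln(1/\kappa).$$
Convexity gives $b\ge\exp(-aq)$. We may assume $L\le k$, since the bound is otherwise trivial for $C\ge1$.

**False overlaps.** Fix $S$ of size $k$, and let $y=6(k\ln k+aqT)/\ell$. For small $\kappa$, we have $180\kappa qT/y\le30\kappa\ell\le\sqrt\kappa$. By Lemma 1(iv), the probability that some $\sigma$ with support $S$ has $Y_\sigma\ge y$ is at most
$$k^k\kappa^{y/6}=\exp(-aqT)\le b^T.\tag{3}$$
Outside this event, (1) shows that $S$ can be bad only if $X_S\le y+k/2$.

**True overlaps.** Put $x=\gamma/2$ and $b_1=1-(1-x)q$, so that $x\le b_1\le b\exp(-\gamma q/2)$. Let $\theta=6\ln(1/x)/\ell$ and $Q=(x^{-1/2}k^\theta)^k\ge1$. Take $\kappa$ small enough that $\theta a\le\gamma/4$. Markov's inequality for $x^{X_S}$ gives
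$$\Pr(X_S\le y+k/2)\le Q\exp(\gamma qT/4)\,\mathbb E\,b_1^{T-m(S)}.\tag{4}$$

Let $v_0=\gamma^2/16$. If $T\le v_0M$, Lemma 1(iii) and $1/b_1-1\le2q/\gamma$ give $\mathbb E\,b_1^{-m(S)}\le\exp(\gamma qT/4)$. Then (4) is at most $Qb^T$.

If $T>v_0M$, use $T-m(S)\ge T/2$ and $b_1\le\exp(-5q/6)$. Then (4) is at most $Q\exp(-qv_0M/3)$. Jensen's inequality gives $L/n\ge\exp(-aqM/n)$. So (4) is at most $Q(L/n)^{cn}$, where $c=v_0/(3a)<1$.

**Summation.** We have $(n/k)^{k-cn}\le c^{-k}$, as one sees separately for $k\le cn$ and $k>cn$. Since $L\le k\le n$,
$$\binom nk\Big(\frac Ln\Big)^{cn}\le3^k\Big(\frac nk\Big)^{k-cn}\Big(\frac Lk\Big)^{cn}\le\Big(\frac3c\Big)^k\Big(\frac Lk\Big)^{ck}.$$
Summing (3) and (4) over $S$ and using (2) bounds the required probability by $3Q(3/c)^k(L/k)^{ck}$. This has the stated form.

Finally, decrease $\kappa_0$ so that $C/\ln(1/\kappa_0)\le1$. The probability that any rival exists is then at most $\sum_{k\ge2}(CL)^{ck}$, which tends to zero with $L$. ∎

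## C. PROOF OF THEOREM 2

Sections C.1–C.4 prove part (i), and Section C.5 proves part (ii). Throughout, $n$ is large and all estimates are uniform in $S$.

### C.1 Reductions

Decreasing $\xi$, we may assume $\kappa\le n^{-4\xi}$, and so $\xi\le1/4$. Lemma 1(i) now gives
$$\Pr(F\subseteq G)\le\prod_{e\in F}2w_e\quad\text{for every }F.\tag{5}$$
Set
$$b=\max\{1-q,\ n^\xi\sqrt\rho\},\quad L=1+\sum_ib^{d_i},\quad A=\frac6\xi+2,\quad K=8A,\quad\zeta=\frac\xi3 .$$
The hypotheses give $L=n^{o(1)}$. Since $n^{-1/2}\le n^\xi\sqrt\rho\le n^{-\xi}$, we have $n^{-q}\le b\le\exp(-q)$. For the lower bound, consider $q\le1/2$ and $q>1/2$ separately.

Apply Lemma 1(iv) with $y=6k/\xi+n^{-\xi}qT$. The bound is at most $n^{-2k}$, and at most $n^k$ permutations move $k$ users. By (1), a.a.s. every bad set satisfies
$$X_S\le(A-1)k+n^{-\xi}qT.\tag{6}$$

Call $S$ *heavy* if $b^T\le n^{-Kk}$, and *light* otherwise.

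A heavy set has $qT\ge Kk$, so (6) implies $X_S\le qT/4\le qN/2$. We have
$$\Pr\big(\mathrm{Bin}(N,q)\le qN/2\big)\le(1-q)^{N/24}.$$
For $1-q\ge1/16$, this follows from the Chernoff bound $\exp(-qN/8)$. Otherwise it follows from the bound $2^N(1-q)^{N/2}$. The right side is at most $b^{T/48}\le n^{-2k}$. So a.a.s. no heavy set is bad.

Jensen's inequality gives $b^M\le(L/n)^n\le n^{-n/2}$. Hence every light set satisfies
$$qT\le Kk\ln n,\qquad T/M\le2Kk/n,\tag{7}$$
and (6) implies $X_S\le Ak$ for such a set. It remains to prove that a.a.s.:

**(a)** no light set with $k\ge n^\zeta$ is bad;

**(b)** every rival whose support is light and has fewer than $n^\zeta$ users satisfies $Y_\sigma+t_\sigma=0$.

Indeed, (1) then shows that every rival has $X_S=0$ and the same DE as $\sigma_0$. Conversely, every nontrivial permutation of $I$ is a rival. This gives part (i).

Call a nonempty set *small* if it is contained in a light set with fewer than $n^\zeta$ users. By (7), small sets satisfy $qT\le n^{\zeta+o(1)}$ and $T/M\le n^{\zeta-1+o(1)}$.

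Passing to subsequences, we may assume that either $1-q=n^{-o(1)}$, or $1-q\le n^{-\alpha}$ for a fixed $\alpha\in(0,\xi]$.

### C.2 The Case $1-q=n^{-o(1)}$

Here $b=1-q$.

**Proof of (a).** Markov's inequality for $x^{X_S}$ with $x=b/\ln n$, together with (7), gives
$$\Pr(X_S\le Ak\mid G)\le x^{-Ak}b^N(1+q/\ln n)^N\le n^{o(k)}b^N.$$

If $k\ge n^{3/4}$, use $N\ge T/2$ and $\sum_ib^{d_i/2}\le\sqrt{nL}$. By (2), the sum over light sets of size $k$ is at most $n^{-k/4+o(k)}$.

For any light set with $k<n^{3/4}$, Lemma 1(iii) and (7) give
$$\mathbb E\,b^{-m(S)}\le\exp\big(n^{o(1)}k^2/n\big).\tag{8}$$
So for $n^\zeta\le k<n^{3/4}$, the sum is at most $n^{o(k)}(3L/k)^k\le n^{-\zeta k+o(k)}$. Summing over $k$ proves (a).

**Proof of (b).** A *coincidence* at $S$ is one of the following:

- an edge $e\in H$ inside $S$;
- an ordered pair $(e,f)$ of distinct edges touching $S$, with $e\in G^a$, $f\in G^u$, and $e\setminus S=f\setminus S$.

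Suppose that $\sigma$ violates (b), and let $g=\lceil(Y_\sigma+t_\sigma)/3\rceil\ge1$. Its false overlaps and exchanged edges contain $g$ edge-disjoint coincidences at its support. Let $S$ consist of the moved endpoints of their edges. Then $S$ is small, $k\le4g$, and $X_S\le3g$. The chosen objects are still coincidences at $S$.

Fix a small $S$. Give potential coincidences the weights $qw_e$ and $qw_ew_f$, respectively. Each $e$ has at most $k^2$ partners $f$. By Lemma 1(ii), the total weight is
$$\mu\le2qT^2/M+20k^2\kappa qT\le n^{3\zeta+o(1)}\kappa.$$

Fix $g$ edge-disjoint potential coincidences, with edge set $F$ of size at most $2g$. Given $G\supseteq F$, they all occur with probability $q^g$. Independently, at most $3g$ of the other edges touching $S$ lie in $H$ with probability at most $(1+qT)^{3g}b^{N-5g}$.

Expanding as in Lemma 1(iii) over the pairs outside $F$, and using (5), gives
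$$\mathbb E\big[\mathbf 1_{F\subseteq G}\,b^{-m(S)}\big]\le b^{-2g}\exp\Big(\frac{4qT^2}{bM}\Big)\prod_{e\in F}2w_e\le2\Big(\frac4{b^2}\Big)^g\prod_{e\in F}w_e .$$
So the probability for given $S$ and $g$ is at most $2b^T\big(4\mu(1+qT)^3b^{-7}\big)^g$. Since $\sum_{|S|\le4g}b^T\le L^{4g}$, the total is at most
$$2\sum_{g\ge1}\big(n^{6\zeta-4\xi+o(1)}\big)^g=o(1).$$

### C.3 The Case $1-q\le n^{-\alpha}$: Proof of (b)

Now $b\le n^{-\alpha}$, so light sets have $T\le Kk/\alpha$.

Call an edge $e\in G$ *linked* for $\sigma$ if $\sigma^{-1}e\in G$. The number of linked edges touching the support is at least $Y_\sigma+t_\sigma$. For a rival with support $S$, therefore,
$$X_S\le Y_\sigma+t_\sigma\le\#\{\text{linked edges touching }S\}.\tag{9}$$

Call an edge touching $S$ *shared* if it lies inside $S$, or if its endpoint outside $S$ has at least two neighbors in $S$. Every linked edge touching the support is shared. Let $j(S)$ count the shared edges, with those inside $S$ counted twice.

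Suppose that $\sigma$ violates (b). By (9), its support has a shared edge. Remove from the support all users incident with no shared edge. The remaining set $S$ is small and has the same shared edges. With $j=j(S)$, it satisfies $1\le k\le j$ and $X_S\le j-m(S)$. Thus at least $T-j$ edges touching $S$ lie outside $H$.

For a fixed $S$, and given $G$ with $j\ge k$, this has probability at most
$$\binom Tjb^{T-j}\le b^TL^{-k}\eta^{\,j},\qquad\text{where }\eta=LT/b .$$

The shared edges consist of pairs inside $S$ and of stars with at least two edges centered outside $S$. Put $h_x=8\eta Td_x/M$. Summing (5) over all nonempty edge sets of this form gives
$$\mathbb E[\eta^{\,j};\,j\ge1]\le\exp\Big(\frac{4\eta^2T^2}M\Big)\prod_{x\notin S}\big(\exp(h_x)-h_x\big)-1=o(1).\tag{10}$$
For the last step, both $4\eta^2T^2/M$ and $\sum_xh_x^2$ are at most
$$64L^2T^4\rho/b^2\le n^{4\zeta-2\xi+o(1)}=o(1).$$
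Finally, $\sum_Sb^TL^{-k}\le\exp(\sum_ib^{d_i}/L)\le3$. This proves (b).

### C.4 The Case $1-q\le n^{-\alpha}$: Proof of (a)

Fix a light set $S$ with $k\ge n^\zeta$, and recall that $T=O(k)$. Put $v=k/n$. Let $S_0=\{i\in S:d_i\le\ln n\}$, with total degree $T_0$. Then $|S\setminus S_0|=O(k/\ln n)$.

Let $Z$ be the largest number of linked edges touching $S_0$, over all $\sigma$ with support $S$.

**Lemma 3.** *For integers $0\le y,z\le T$,*
$$\Pr(m(S_0)=y,\ Z=z)\le n^{o(k)}\min\big\{v^y,\ k^{k/2}\rho^{z/2}v^{y/2}\big\}.$$

*Proof.* By (5),
$$\Pr(m(S_0)\ge y)\le v^y\prod_{e\subseteq S}(1+2w_e/v)\le v^y\exp(O(k)).$$
This is the first bound. For the second, we give weights to descriptions of the edges touching $S$. We show that the expected total weight is small, and that the event forces one description of large weight.

*Weights.* For a pair $e$ touching $S$, define
$$\omega_e=\begin{cases}1/v,&e\subseteq S_0,\\ 1+d_x/(M\rho),&e=ix,\ i\in S_0,\ x\notin S_0,\\ 1,&\text{otherwise.}\end{cases}$$
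Then $\omega_e\ge1$ and $\sum_ew_e\omega_e\le8T+2T^2/(Mv)=O(k)$. Using $M\ge1/\rho$, we also have
$$\frac{\omega_e}{w_e}\ge\frac1{4\rho\ln^2n}\ \text{ if $e$ touches }S_0,\qquad\frac{\omega_e}{w_e}\ge\frac1{4v\rho\ln^2n}\ \text{ if }e\subseteq S_0.\tag{11}$$

*Descriptions.* A pair is *antipodal* for a permutation if it joins opposite points of an even cycle. This includes the two points of a 2-cycle.

A *description* is a triple $(\varphi,F_0,F_1)$. Here $\varphi$ is a permutation of $S$, extended by the identity, and $F_0,F_1$ are disjoint sets of pairs touching $S$, with $|F_0|+|F_1|\le T$. Each $e\in F_1$ must either be antipodal for $\varphi$, or equal $\varphi^jf$ for some $f\in F_0$ and $j\ge1$ with $\varphi f,\dots,\varphi^jf\in F_1$.

Let $|\varphi|$ be $k$ minus the number of cycles of $\varphi$ on $S$. The weight of the description is
$$W=k^{-|\varphi|}\prod_{e\in F_0}\omega_e\prod_{e\in F_1}w_e^{-1}.$$

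We have $\sum_\varphi k^{-|\varphi|}=\prod_{j<k}(1+j/k)\le2^k$. Given $\varphi$ and $F_0$, the set $F_1$ is determined by its antipodal members and by the length of the run following each $f\in F_0$. These lengths sum to at most $T-|F_0|$, so there are at most $2^k2^T$ choices of $F_1$. By (5),
$$\mathbb E\sum_{\substack{(\varphi,F_0,F_1)\\F_0\cup F_1\subseteq G}}W\le4^k4^T\prod_e(1+w_e\omega_e)=\exp(O(k)).\tag{12}$$

*A description of large weight.* Fix $G$ with $m(S_0)=y$ and $Z=z$, and fix $\sigma$ attaining $Z$. Let $\Gamma$ be the set of edges of $G$ touching $S$. Let $\mathcal L\subseteq\Gamma$ be the $z$ linked edges touching $S_0$. We construct a random description.

Draw $U$ uniformly from $[0,1]$. Keep each cycle of $\sigma$ of length $\ell\ge2$ if $U\le\ell/(2(\ell-1))$. Let $\varphi$ agree with $\sigma$ on the kept cycles and be the identity elsewhere. Then $\mathbb E|\varphi|=k/2$.

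Independently, choose a uniform root in each $\sigma$-orbit of non-antipodal pairs. Call $e\in\mathcal L$ *eligible* if every nontrivial cycle meeting $e$ is kept and $e$ is not a root.

Let $\ell$ be the largest length of a cycle meeting $e$. All these cycles are kept with probability $\ell/(2(\ell-1))$. If $e$ is not antipodal, its orbit has length at least $\ell$, so it is a non-root with probability at least $1-1/\ell$. An antipodal pair is never a root. In both cases, $e$ is eligible with probability at least $1/2$.

Thin the eligible edges with further coins, so that each $e\in\mathcal L$ is selected with probability exactly $1/2$. Let $F_1$ be the selected edges, and let $F_0=\Gamma\setminus F_1$.

This is a description. Indeed, take a non-antipodal $e\in F_1$. The maps $\varphi$ and $\sigma$ agree on its orbit. Walk backwards along this orbit. The predecessor of an edge of $F_1$ lies in $\Gamma$, and the root is not in $F_1$. So the walk leaves $F_1$, and does so at an edge of $F_0$.

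By (11) and $\omega_e\ge1$, averaging over the construction gives
$$\mathbb E\ln W\ge-\frac k2\ln k+\frac z2\ln\frac1{4\rho\ln^2n}+\frac y2\ln\frac1v .$$
Some description contained in $G$ attains this value. Markov's inequality and (12) give the second bound, since $(4\ln^2n)^{z/2}=n^{o(k)}$. ∎

Suppose that $m(S_0)=y$ and $Z=z$. Every $\sigma$ with support $S$ leaves at least $T_0-y-z\ge0$ edges unlinked. If $S$ is bad, (9) shows that at least this many edges touching $S$ lie outside $H$. Given $G$, this has probability at most $2^Tb^{T_0-y-z}$.

The number of light sets with given $k$ and $T_0$ is at most
$$n^{o(k)}k^{-k}\min\{n^k,\ b^{-T_0}\}.\tag{13}$$
The first bound comes from $\binom nk$. For the second, choose $S\setminus S_0$ in $\exp(O(k))$ ways and apply (2) to $S_0$, noting that $|S_0|!\ge k^k\exp(-O(k))$.

Let $P$ be the total contribution of given $k,T_0,y,z$ to the union bound. We combine Lemma 3 and (13), using
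$$\sqrt\rho\le bn^{-\xi},\qquad b\ge n^{\xi-1/2},\qquad y\le T_0/2.$$

*Case $y\le k$.* Take the second bounds in Lemma 3 and (13):
$$P\le n^{o(k)}k^{-k/2}b^{-y}v^{y/2}\le n^{o(k)}k^{-(k-y)/2}n^{-\xi y}\le n^{-\zeta k/2+o(k)}.$$

*Case $y>k$ and $z\ge k/2$.* Take the second bound in Lemma 3 and the geometric mean of the two bounds in (13):
$$P\le n^{o(k)}v^{(y-k)/2}b^{T_0/2-y}n^{-\xi z}\le n^{-\xi k/2+o(k)}.$$

*Case $y>k$ and $z<k/2$.* Here $T_0-y-z\ge y-z>k/2$. Take the first bounds:
$$P\le n^{o(k)}v^{y-k}b^{k/2}\le n^{-\alpha k/2+o(k)}.$$

There are $O(k^3)$ choices of $(T_0,y,z)$. Summing over them and over $k\ge n^\zeta$ proves (a). This completes part (i).

### C.5 Proof of Part (ii)

Passing to subsequences, assume that $\Lambda(q)$ tends to infinity or is bounded. In the first case, Lemma 2 shows that $|I|$ and $B$ tend to infinity in probability, so both probabilities tend to zero.

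In the second case $L=O(1)$. By part (i), it suffices to compare $\Pr(|I|\le1)$ with $\Pr(B\le1)$. For fixed $k$,
$$\mathbb E\binom{|I|}k=\sum_{|S|=k}\mathbb E(1-q)^{T-m(S)},\qquad\mathbb E\binom Bk=\sum_{|S|=k}(1-q)^T.$$

Heavy sets contribute at most $n^{k-Kk/2}=o(1)$ to each sum. For a light set, the two terms differ by $o(b^T)$. When $1-q=n^{-o(1)}$, this follows from (8). When $1-q\le n^{-\alpha}$, the difference is at most $b^T\,\mathbb E[b^{-m(S)};\,m(S)\ge1]$, and (10) applies.

So the binomial moments agree up to $o(1)$, and those of $B$ are at most $\Lambda(q)^k/k!$. The Bonferroni inequalities give $\Pr(|I|\le1)=\Pr(B\le1)+o(1)$.

Finally, let $\lambda_2=\mathbb E\binom B2=\sum_{i<j}(1-q)^{d_i+d_j}$ and write $\Lambda=\Lambda(q)$. From $\Lambda^2\le\Lambda+2\lambda_2$ we get $\Lambda\le1+2\lambda_2$. Hence
$$\mathbb E\binom B2^2\le\lambda_2+2\lambda_2\Lambda+\lambda_2^2\le3\lambda_2+5\lambda_2^2.$$
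The first and second moment inequalities give $\lambda_2/(3+5\lambda_2)\le\Pr(B\ge2)\le\lambda_2$. This proves the equivalence. ∎

## D. PROOF OF THEOREM 3

We may assume that the attack is deterministic. An *outcome* is a tuple $(\pi,G,G^a,G^u)$. Its probability depends only on $|G^a|$ and $|G^u|$.

Let $d_i=d_j$. A *private neighbor* of $\{i,j\}$ is a user outside this pair that is adjacent in $G$ to exactly one of $i,j$. The corresponding edge is *private*. Both users have the same number $s$ of private edges.

Let $a_i$ and $u_i$ count the private edges at $i$ that lie in $G^a$ and $G^u$, respectively. Define $a_j,u_j$ likewise. Call the pair *exchangeable* if no private edge lies in $H$ and
$$(a_i-a_j)(u_i-u_j)\ge0.\tag{14}$$

**Lemma 4.** *For integers $R>r\ge0$, let $\mathcal E$ be the event that there are $R$ disjoint exchangeable pairs and the attack makes at most $r$ errors. Then $\Pr(\mathcal E)\le(r+2)/(2(R-r))$.*

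*Proof.* Fix $i,j$. Partition the outcomes in which this pair is exchangeable into classes. A class fixes $\pi$, $G^a$, $G^u$, the set of private neighbors, and all non-private edges of $G$.

There are $h=2s-a_i-a_j-u_i-u_j$ private edges in neither sample. Members of a class differ only in whether these edges end at $i$ or at $j$. So the class has $\binom h{s-a_i-u_i}$ members.

Replace $G^a$ by its image under the transposition $(i\,j)$, replace $\pi$ by $\pi\circ(i\,j)$, and keep the other data of the class. The non-private edges of $G$ are invariant under $(i\,j)$, and no private edge was in both samples. The new data therefore describe exactly $\binom h{s-a_j-u_i}$ outcomes. Each has the same probability and the same observation as the old ones.

The old and new lower indices differ from $h/2$ by
$$\tfrac12\,|(a_i-a_j)+(u_i-u_j)|\qquad\text{and}\qquad\tfrac12\,|(a_i-a_j)-(u_i-u_j)|,$$
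respectively. By (14), the new class is at least as large as the old one. Distinct classes give distinct new data. Hence there is a probability-preserving injection $\Phi_{ij}$ that keeps the observation and exchanges the true identities of $i$ and $j$.

An outcome in $\mathcal E$ has at least $R-r$ exchangeable pairs on which the attack is correct. Apply $\Phi_{ij}$ for each such pair. In the image, the attack makes at most $r+2$ errors and mistakes $i$ and $j$ for each other. So a given outcome is such an image for at most $(r+2)/2$ pairs. Double counting gives $(R-r)\Pr(\mathcal E)\le(r+2)/2$. ∎

**Isolated pairs are often exchangeable.** Condition on $G$ and $H$. The edges of $G\setminus H$ independently lie in $G^a$ only, in $G^u$ only, or in neither. The first two probabilities are $p_a(1-p_u)/(1-q)$ and $p_u(1-p_a)/(1-q)$.

Let $i,j\in I$ have the same degree $d$. Then $(a_i,u_i)$ and $(a_j,u_j)$ are independent and identically distributed. We claim that (14) has probability at least $c_0/\nu(d)^2$, for an absolute $c_0>0$.

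If $q>1/2$, Cauchy–Schwarz gives $\Pr(a_i=a_j)\ge1/(d+1)$, which suffices.

If $q\le1/2$, we show that the probability is bounded below by a constant. Otherwise it tends to zero along some sequence of parameters. If $\operatorname{Var}a_i$ is bounded along a subsequence, then $a_i$ lies in a window of bounded length with probability at least $1/2$. So $\Pr(a_i=a_j)$ is bounded below, a contradiction. The same applies to $u_i$.

Thus both variances tend to infinity. The correlation of $a_i$ and $u_i$ is $-\sqrt q$. Pass to a subsequence with $q\to q_*\le1/2$. By the Lindeberg central limit theorem, the probability of (14) tends to
$$\frac12-\frac{\arcsin\sqrt{q_*}}{\pi}\ge\frac14,$$
again a contradiction. This proves the claim.

**Counting pairs.** Write $\Lambda^-=\Lambda^-(q)$, which we may assume exceeds a large constant. Let $\Xi=\sum_{i\in I}\nu(d_i)^{-2}$. Given $G$, its mean is $\Lambda^-$. By Lemma 2, $\Xi\ge\Lambda^-/2$ with probability $1-O(1/\Lambda^-)$.

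Pair up the users of $I$ within each degree by a fixed rule, leaving at most one user per degree. The sum of $\nu(d)^{-2}$ over distinct degrees is at most $2$. Given $G$ and $H$, the expected number of exchangeable pairs among those formed is therefore at least $c_0(\Xi-2)/2$.

Each edge affects at most two of these pairs. By Lemma 2 again, with probability $1-O(1/\Lambda^-)$ there are at least $c_1\Lambda^-$ disjoint exchangeable pairs, where $c_1>0$ is absolute.

If $r\le c_1\Lambda^-/2$, Lemma 4 proves the theorem. For larger $r$, the bound is trivial once $C\ge2/c_1$. ∎

## E. PROOFS OF THEOREM 4 AND THE COROLLARIES

**Theorem 4(i).** Choose $\gamma'>0$ with $(1-\gamma')(1+\gamma)\ge1+\gamma/2$. Since $1-x-y\le(1-x)\exp(-y)$ for $x\in[0,1]$ and $y\ge0$,
$$\Lambda((1-\gamma')q)\le r\exp(-\gamma q_r\delta/2)=o(r).$$
If $r$ is bounded, the last assertion of Theorem 1 applies. If $\kappa\le n^{-\xi}$, then $k^{C/\ln(1/\kappa)}\le\exp(C/\xi)$. The bound of Theorem 1 is then $(o(1))^{ck}$ uniformly for $k>r$, and its sum tends to zero.

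**Theorem 4(ii).** The same inequality gives
$$(1-q)^{d_i}\ge(1-q_r)^{d_i}\exp(\gamma q_rd_i).$$
So $\Lambda(q)/r\to\infty$, and Lemma 2 gives $|I|>r$ a.a.s. A cyclic permutation of $I$ is the required rival.

Suppose that $q_r\delta/\ln(2\delta)\to\infty$. The ratio $d/\ln(2d)$ is nondecreasing on the positive integers, so $\exp(\gamma q_rd)/d^2\to\infty$ uniformly in $d\ge\delta$. Since $\nu(d)\le d$, we get $\Lambda^-(q)/r\to\infty$, and Theorem 3 applies.

Suppose instead that $D$ is regular. If $q\le1/2$, then $\Lambda^-=\Lambda$ and Theorem 3 applies directly. If $q>1/2$, then $q_r>1/2$ and $\delta\to\infty$, so the previous paragraph applies. ∎

**Corollary 1.** Here $\kappa=d/n$ and $\rho=1/n$. In (i), Condition (R) holds because $d\ge3$. Apply Theorem 2(ii) and the Poisson approximation to the binomial variable $B$. In (ii), $q_1d\ge\frac12\min\{d,\ln n\}\to\infty$, so Theorem 4 applies with $r=1$. ∎

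**Corollary 2.** Put $a=1/(\tau-1)<1$. Summing the degrees gives
$$M=\Theta(n),\qquad\Delta=\Theta(n^a),\qquad\kappa=O\big(n^{-(1-a)^2}\big),\qquad\rho=O\big(n^{-1}\ln n+n^{-2(1-a)}\big).$$
The sequence is graphical for large $n$. Indeed, the $k$th Erdős–Gallai inequality follows from $J\le n-k$ when $k\le\Delta$, and from $k\Delta\le k(k-1)$ when $k>\Delta$.

(i) The assumptions say that $\delta/2>1$ and $\delta(1-a)>1$, so (R) holds. If $n(1-q)^\delta\to x<\infty$, users of degree above $\delta$ contribute $o(1)$ to $\Lambda(q)$. Then $B$ converges to a Poisson variable of mean $f_\delta x$, and Theorem 2(ii) applies. If $n(1-q)^\delta\to\infty$, then $\Lambda^-(q)\to\infty$ and Theorem 3 applies.

(ii) We use the following case of [13, Corollary 2]. Suppose that $J=o(M)$. Let $F$ be a graph with a bounded number of edges and degrees at most $D$, let $d'_i=d_i-\deg_F(i)$, and let $ij\notin F$. Then
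$$\Pr(ij\in G\mid F\subseteq G)=(1+o(1))\frac{d'_id'_j}{M-2|F|+d'_id'_j}.$$

Hence a given user of degree $\delta$ has neighborhood $\{1,\dots,\delta\}$ with probability
$$p_*=(1+o(1))\,\delta!\prod_{j\le\delta}\frac{d_j}M=\Theta\big(n^{-\delta(1-a)}\big).$$
Two given such users both have this neighborhood with probability $(1+o(1))p_*^2$. Since $\delta(1-a)<1$, Chebyshev's inequality shows that the number of these users tends to infinity in probability.

Any two of them have no private edges, so they are exchangeable. Apply Lemma 4 with $r=0$ and let $R\to\infty$. ∎
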